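# A short proof of the null distribution of the restricted log-likelihood-ratio statistic

Claude

*Autonomous unpublished manuscript*

**Summary.** Städler and Mukherjee (2017) showed that their statistic for high dimensional two-sample testing is asymptotically normal under the null hypothesis, and that its distribution is uniformly close to that of a weighted sum of χ²-variables. We give a short, self-contained proof. One bound on the Hessian yields both the estimators and a quadratic approximation to the statistic. Replacing the scores by Gaussian vectors, one at a time, then produces the weighted sum directly. No martingale central limit theorem is needed. The growth condition on the dimension is unchanged, and one regularity assumption is dropped. A further estimate shows that the condition linking the variance of the statistic to its effective dimension can be dropped as well.

*Keywords:* Diverging dimension; High dimensional two-sample testing; Lindeberg replacement; Non-nested hypotheses; Wilks expansion

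## 1. Introduction

This paper concerns the null distribution of a likelihood ratio between two non-nested models of growing dimension. Two independent samples follow a model with parameters $\theta^{(1)}$ and $\theta^{(2)}$, and the hypothesis of interest is

$$H_0:\theta^{(1)}=\theta^{(2)}.$$

Städler and Mukherjee (2017) test it by comparing a sparse model fitted to each sample separately with a sparse model fitted to both. Their theorem 1 justifies the resulting $p$-value when the total dimension $d_n$ satisfies $d_n^5/n\to0$. They derive it from a consistency theorem and a more general limit theorem, which combines likelihood expansions in the manner of Fan and Peng (2004) with a martingale central limit theorem in the manner of Peng and Schick (2018). The weights of the null distribution are shown to be real and bounded by a separate determinant calculation.

Our proof has two main steps.

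(a) *Quadratic approximation:* near the true parameter, each log-likelihood is concave and uniformly close to a quadratic function. We compare the two maxima. This requires no preliminary consistency theorem and no expansion of the estimator.

(b) *Gaussian replacement:* the statistic is now a quadratic form in the scores, and with Gaussian scores it would have exactly the claimed distribution. We exchange the scores one by one. There is no conditional variance whose convergence must be proved, and no separation of diagonal from off-diagonal terms.

Both devices are well established. Comparing a log-likelihood with quadratic functions is classical; Spokoiny (2012) gives a finite sample treatment. The replacement method is due to Lindeberg (1922). Chatterjee (2006) developed it for general smooth functions, and Xu *et al.* (2014) and Pouzo (2015) applied it to squared norms of high dimensional means. Our lemma 3 is a reduced version of the argument in these last two papers, adapted to an indefinite form. The identification of the weights goes back to Vuong (1989), who treated fixed dimensions. Related results in growing dimension include Portnoy (1988) on exponential families and Liao and Shi (2020) on non-nested semi/non-parametric models. Our contribution is the short route to the theorem and the weaker hypotheses that it allows.

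## 2. Set-up and main result

### 2.1. Preliminaries

For each $n$ and each group $r=1,2$, let $(Y_i^{(r)},X_i^{(r)})$, $i=1,\dots,n$, be independent and identically distributed (IID) with conditional density $f_n(y|x;\theta^{(r)})$. The groups are independent and may have different covariate distributions. Pairing their $i$th observations gives IID variables $Z_1,\dots,Z_n$, with generic copy $Z$.

Let $I^{(1)}$, $I^{(2)}$ and $I^{(12)}$ be non-random index sets, which may depend on $n$. Both competing models assign to $Z$ the log-likelihood

$$\log f_n(Y^{(1)}|X^{(1)};\theta^{(1)})+\log f_n(Y^{(2)}|X^{(2)};\theta^{(2)}).$$

In the *individual model*, $\theta^{(r)}$ is supported on $I^{(r)}$. In the *joint model*, $\theta^{(1)}=\theta^{(2)}$ is supported on $I^{(12)}$. Their dimensions are $d^{\rm ind}=|I^{(1)}|+|I^{(2)}|$ and $d^{\rm joint}=|I^{(12)}|$, and we put $d_n=d^{\rm ind}+d^{\rm joint}$.

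We work under $H_0$ and write $I_0$ for the support of the common true parameter. The screening and sparsity assumptions are

(a) $I_0\subset I^{(1)}\cap I^{(2)}\cap I^{(12)}$ and

(b) $\varepsilon_n:=(d_n^5/n)^{1/2}\to0$.

By assumption (a), both models contain the true distribution.

When a statement applies to either model we omit the superscript. Thus $\vartheta\in\mathbb R^d$ denotes the free parameters, $\vartheta_0$ their true value and $\ell(Z;\vartheta)$ the log-likelihood of one pair. Set

$$L(\vartheta)=\sum_{i=1}^n\ell(Z_i;\vartheta),\qquad s=\nabla\ell(Z;\vartheta_0),\qquad B=\mathbb E(ss^{\rm T}).$$

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\mathbf I$ is an identity matrix. The symbol $\lesssim$ hides a constant that does not depend on $n$.

### 2.2. Regularity assumptions

We assume the following for each model, with a constant $C$ not depending on $n$.

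(L1) $\mathbb E(s)=0$ and $\mathbb E\{\nabla^2\ell(Z;\vartheta_0)\}=-B$, and the eigenvalues of $B$ lie in $[1/C,C]$.

(L2) $\mathbb E(s_j^4)\le C$ and $\mathbb E[\{\partial_{jk}\ell(Z;\vartheta_0)\}^2]\le C$ for all $j,k$.

(L3) Almost surely, $\ell(Z;\cdot)$ is three times differentiable on a ball about $\vartheta_0$ of radius $\rho_n$, where $\rho_n/\sqrt{d/n}\to\infty$. On this ball $|\partial_{jkl}\ell(Z;\vartheta)|\le M_{jkl}(Z)$, and the root mean square $M=(d^{-3}\sum_{j,k,l}M_{jkl}^2)^{1/2}$ satisfies $\mathbb E\{M(Z)\}\le C$.

Städler and Mukherjee (2017, section 3.1.1) describe their assumptions as following Fan and Peng (2004), and defer the formal statements to an on-line supplement that was not available to us. We have therefore written them out from that description and from conditions (E)–(G) of Fan and Peng, keeping only what we use. The two identities in (L1) are the usual ones for a correctly specified model. The radius in (L3) makes Fan and Peng's 'large enough' neighbourhood precise. The moment bound in (L3) holds if the $\mathbb E(M_{jkl}^2)$ are uniformly bounded, as they require. Städler and Mukherjee's assumption (L4), on the combined information matrix, is not needed.

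### 2.3. Main result

We call a local maximizer $\hat\vartheta$ of $L$ *consistent* if it exists with probability tending to 1 and $\|\hat\vartheta-\vartheta_0\|=O_p(\sqrt{d/n})$. As in the original theorem, the statistic is built from such maximizers:

$$\mathrm{LR}_n=2\{L^{\rm ind}(\hat\vartheta^{\rm ind})-L^{\rm joint}(\hat\vartheta^{\rm joint})\}.$$

With $B^{\times}=\mathbb E\{s^{\rm ind}(s^{\rm joint})^{\rm T}\}$, define

$$W=\begin{pmatrix}\mathbf I&B^{\times}(B^{\rm joint})^{-1}\\-(B^{\times})^{\rm T}(B^{\rm ind})^{-1}&-\mathbf I\end{pmatrix},$$

and put $m_n=\operatorname{tr}(W)$, $\tau_n^2=\operatorname{tr}(W^2)$ and $r_n=\operatorname{rank}(W)$. Let $w_1,\dots,w_{d_n}$ be the eigenvalues of $W$, which are real by lemma 2 below. Let $\Psi_w$ be the distribution function of $R_n=\sum_jw_jU_j^2$, where the $U_j$ are IID $\mathcal N(0,1)$.

**Theorem 1** (Städler and Mukherjee, 2017). Assume $H_0$, (L1)–(L3), (a) and (b), and suppose that $\tau_n^2\asymp r_n$ and $r_n\to\infty$. Then both models have consistent local maximizers and, for any choice of them,

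(i) $(\mathrm{LR}_n-m_n)/\sqrt{2\tau_n^2}\to\mathcal N(0,1)$ in distribution and

(ii) $\sup_{x\in\mathbb R}|\mathbb P(\mathrm{LR}_n\le x)-\Psi_w(x)|\to0$.

## 3. Theory

### 3.1. Quadratic approximation

Fix one of the models. We may suppose that $d\ge1$, since a model without free parameters needs no approximation. Pass to local co-ordinates by setting

$$\ell_i(u)=\ell\{Z_i;\vartheta_0+(nB)^{-1/2}u\}-\ell(Z_i;\vartheta_0),\qquad\Lambda(u)=\sum_{i=1}^n\ell_i(u).$$

Write $\xi_i=\nabla\ell_i(0)$, $H_i=\nabla^2\ell_i(0)$ and $S=\sum_i\xi_i$. Assumptions (L1) and (L2) give

$$\mathbb E(\xi_i)=0,\qquad\mathbb E(\xi_i\xi_i^{\rm T})=-\mathbb E(H_i)=\mathbf I/n,\qquad\mathbb E\|\xi_i\|^4+\mathbb E\|H_i\|^2\lesssim d^2/n^2.\tag{1}$$

On the neighbourhood in (L3), the mean value theorem and the Cauchy–Schwarz inequality give

$$\|\nabla^2\ell_i(u)-\nabla^2\ell_i(v)\|\le K_i\|u-v\|,\qquad K_i=(Cd/n)^{3/2}M(Z_i).\tag{2}$$

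**Lemma 1.** A consistent local maximizer exists, and every such maximizer satisfies

$$2\{L(\hat\vartheta)-L(\vartheta_0)\}=\|S\|^2+o_p(\sqrt d).$$

*Proof.* Put $a=b_n\sqrt d$, where $b_n\ge1$ tends to infinity so slowly that $b_n^3\varepsilon_n\to0$ and that, for large $n$, inequality (2) holds on the ball $\|u\|\le a$. On this ball,

$$\|\nabla^2\Lambda(u)+\mathbf I\|\le\delta:=\Big\|\sum_iH_i+\mathbf I\Big\|+a\sum_iK_i .$$

The matrix $\sum_iH_i+\mathbf I$ is a sum of $n$ independent centred terms, so its mean squared norm is $O(d^2/n)$ by expression (1). Hence

$$\mathbb E(\delta)\lesssim(d+ad^{3/2})/\sqrt n\lesssim b_n\varepsilon_n/\sqrt d.\tag{3}$$

Taylor's theorem gives

$$\big|\Lambda(u)-(u^{\rm T}S-\tfrac12\|u\|^2)\big|\le\tfrac12\delta\|u\|^2,\qquad\|u\|\le a.\tag{4}$$

Since $\mathbb E\|S\|^2=d$, the event $F=\{\delta\le\frac12,\ \|S\|<a/4\}$ has probability tending to 1. On $F$, the function $\Lambda$ is strictly concave on the ball. Its maximizer $\hat u$ there satisfies

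$$0\le\Lambda(\hat u)\le\|\hat u\|\,\|S\|-\tfrac14\|\hat u\|^2,$$

so $\|\hat u\|\le4\|S\|<a$. Thus $\hat u$ is interior and gives a consistent local maximizer. Any other consistent local maximizer has local co-ordinates of norm $O_p(\sqrt d)$. With probability tending to 1 it therefore lies inside the ball, and equals $\hat u$ by strict concavity.

Finally, the quadratic function in inequality (4) has maximum $\|S\|^2/2$, attained at $S$. Comparing maxima over the ball gives $|2\Lambda(\hat u)-\|S\|^2|\le\delta a^2$ on $F$. By inequality (3), this is $O_p(b_n^3\varepsilon_n\sqrt d)=o_p(\sqrt d)$. □

Stack the scores of the two models into $\zeta_i=(\xi_i^{\rm ind},\xi_i^{\rm joint})\in\mathbb R^{d_n}$. Put

$$V=\sum_i\zeta_i,\qquad\Sigma=\operatorname{cov}(V),\qquad J=\operatorname{diag}(\mathbf I_{d^{\rm ind}},-\mathbf I_{d^{\rm joint}}),\qquad q(v)=v^{\rm T}Jv.$$

The two log-likelihoods agree at the true parameter, so lemma 1 gives

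$$\mathrm{LR}_n=q(V)+o_p(\sqrt{d_n}).\tag{5}$$

### 3.2. Characterization of the weights

**Lemma 2.** The eigenvalues of $\Sigma$ lie in $[0,2]$, the weights $w_j$ lie in $[-2,2]$, and $r_n\ge d_n/2$. If $G\sim\mathcal N(0,\Sigma)$, then $q(G)$ has the distribution of $R_n$.

*Proof.* The diagonal blocks of $\Sigma$ are identity matrices, so $\Sigma+J\Sigma J=2\mathbf I$. Both summands are positive semidefinite, which proves the first claim.

With $D=\operatorname{diag}(B^{\rm ind},B^{\rm joint})$, block multiplication gives $W=D^{1/2}J\Sigma D^{-1/2}$. Hence $W$, $J\Sigma$ and $\Sigma^{1/2}J\Sigma^{1/2}$ have the same characteristic polynomial. The last matrix is symmetric with spectral norm at most 2. Writing $G=\Sigma^{1/2}U$ with $U$ standard normal and diagonalizing that matrix gives the distribution of $q(G)$.

Finally, $W$ has invertible diagonal blocks, so $r_n\ge\max(d^{\rm ind},d^{\rm joint})$. □

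### 3.3. Gaussian replacement

**Lemma 3.** Uniformly for $|t|\le1$, we have $|\mathbb E\,e^{\mathrm itq(V)}-\mathbb E\,e^{\mathrm itR_n}|\lesssim\varepsilon_n$.

*Proof.* Let $\eta_1,\dots,\eta_n$ be IID $\mathcal N(0,\Sigma/n)$ and independent of the data. By lemma 2, it suffices to show that replacing $\zeta_k$ by $\eta_k$ changes the characteristic function by $O(\varepsilon_n/n)$ for each $k$.

Let $z$ be either $\zeta_k$ or $\eta_k$. It is independent of the sum of the other terms,

$$T=\zeta_1+\dots+\zeta_{k-1}+\eta_{k+1}+\dots+\eta_n .$$

In both cases $z$ has mean 0 and covariance $\Sigma/n$, with $\mathbb E\|z\|^2=d_n/n$ and $\mathbb E\|z\|^4\lesssim d_n^2/n^2$. For independent centred vectors $z_j$, expanding the fourth power gives

$$\mathbb E\Big\|\sum_jz_j\Big\|^4\le\sum_j\mathbb E\|z_j\|^4+3\Big(\sum_j\mathbb E\|z_j\|^2\Big)^2,$$

so $\mathbb E\|T\|^4\lesssim d_n^2$.

Write $tq(T+z)=tq(T)+\alpha+\beta$, where $\alpha=2t\,T^{\rm T}Jz$ and $\beta=tq(z)$. Expanding $e^{\mathrm i\beta}$ to first order and $e^{\mathrm i\alpha}$ to second order gives

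$$\big|e^{\mathrm i(\alpha+\beta)}-(1+\mathrm i\alpha-\tfrac12\alpha^2+\mathrm i\beta)\big|\le|\alpha|^3+|\alpha\beta|+\beta^2.\tag{6}$$

The polynomial on the left has degree at most 2 in $z$. Its conditional mean given $T$ is therefore the same for both choices of $z$, and only the right-hand side remains to be bounded.

We have $|\alpha|\le2\|T\|\|z\|$ and $|\beta|\le\|z\|^2$, and $\mathbb E(\alpha^2|T)\le8\|T\|^2/n$ by lemma 2. The Cauchy–Schwarz inequality gives

$$\mathbb E(|\alpha|^3+|\alpha\beta|\mid T)\le(4\|T\|^2+1)\,\mathbb E(|\alpha|\,\|z\|^2\mid T)\lesssim(\|T\|^3+\|T\|)\,d_n/n^{3/2}.$$

Also $\mathbb E(\beta^2)\lesssim d_n^2/n^2$. The right-hand side of inequality (6) thus has mean $O(d_n^{5/2}/n^{3/2})=O(\varepsilon_n/n)$. □

### 3.4. Proof of theorem 1

The variable $R_n-m_n=\sum_jw_j(U_j^2-1)$ has variance $2\tau_n^2$, and $\sum_j|w_j|^3/\tau_n^3\le2/\tau_n\to0$. By Lyapunov's central limit theorem,

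$$(R_n-m_n)/\sqrt{2\tau_n^2}\to\mathcal N(0,1).\tag{7}$$

Apply lemma 3 with $t=\lambda/\sqrt{2\tau_n^2}$ for fixed $\lambda\in\mathbb R$. By Lévy's continuity theorem, limit (7) also holds with $q(V)$ in place of $R_n$. Since $\tau_n^2\asymp r_n\ge d_n/2$, the remainder in equation (5) is $o_p(\tau_n)$. This proves part (i).

Weak convergence to a continuous distribution function is uniform (van der Vaart, 1998, lemma 2.11). By part (i) and limit (7), both $\mathbb P(\mathrm{LR}_n\le x)$ and $\Psi_w(x)$ are therefore uniformly within $o(1)$ of $\Phi\{(x-m_n)/\sqrt{2\tau_n^2}\}$, where $\Phi$ is the standard normal distribution function. This proves part (ii). □

## 4. The effective dimension

The proof of the theorem as published is now complete, but its hypothesis admits a second reading. Städler and Mukherjee define $r_n$ as the rank of $W$. Their remark that $r_n=d^{\rm ind}-d^{\rm joint}$ for nested models refers instead to the number $r_n^*$ of non-zero weights. The two can differ, because $W$ need not be diagonalizable. We show that the theorem also holds with $r_n^*$ in place of $r_n$.

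The distinction is immaterial when the groups share a covariate distribution, as assumed in Städler and Mukherjee (2013). This includes all models without covariates.

**Proposition 1.** Assume $H_0$, (L1) and (a). If $X^{(1)}$ and $X^{(2)}$ have the same distribution, then $\tau_n^2\ge d_n/3$.

*Proof.* Let $e_j$ and $h_k$ be the co-ordinates of $B^{-1/2}s$ in the individual and the joint model respectively. Each family is orthonormal in $L^2$. The off-diagonal block $A$ of $\Sigma$ has entries $\mathbb E(e_jh_k)$, and

$$\tau_n^2=\operatorname{tr}\{(J\Sigma)^2\}=d_n-2\|A\|^2.$$

Bessel's inequality gives $\|A\|^2\le d^{\rm joint}$.

Since $B^{\rm ind}$ is block diagonal, each $e_j$ depends on one group only. Exchanging the groups fixes every $h_k$ and turns $e_j$ into an independent copy $e_j'$. Hence $A_{jk}=\mathbb E\{h_k(e_j+e_j')/2\}$, where $(e_j+e_j')/2$ has variance $\frac12$. Bessel's inequality now gives $2\|A\|^2\le d^{\rm ind}$. Adding the two bounds yields $3\|A\|^2\le d_n$. □

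In this case $d_n/3\le\tau_n^2\le4r_n^*\le4r_n\le4d_n$. Under either reading, the hypotheses on $\tau_n$ and $r_n$ then reduce to $d_n\to\infty$, and Section 3 applies unchanged.

With unequal covariate distributions, $\tau_n^2$ can be much smaller than $d_n$. Consider Gaussian linear regression with known variance and $I^{(12)}=I^{(1)}\cup I^{(2)}$. In group $r$, let the covariates in $I^{(r)}$ be IID standard normal and the others 0. Then $\tau_n^2=|I^{(1)}\cap I^{(2)}|$, which may grow arbitrarily slowly. Equation (5) is too crude for such cases, and we prove the following sharper form in Appendix A.

**Proposition 2.** The remainder in lemma 1, and hence in equation (5), is $o_p(1)$.

**Theorem 2.** Theorem 1 remains true if the conditions $\tau_n^2\asymp r_n$ and $r_n\to\infty$ are replaced by $\tau_n\to\infty$. In particular, it holds with $r_n^*$ in place of $r_n$.

*Proof.* Apart from giving $\tau_n\to\infty$, those conditions were used only to make the remainder in equation (5) of order $o_p(\tau_n)$. This now follows from proposition 2. □

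## 5. Discussion

The proof shows why the weighted sum of χ²-variables is the natural reference distribution: it is the exact law of the quadratic approximation when the scores are Gaussian. Non-nestedness adds little difficulty. Each model is standardized by its own information matrix, and the combined covariance $\Sigma$, which is typically singular, is never inverted.

Like the original theorem, our results concern non-random active sets, consistent local maximizers and the true weights. We have not treated estimated weights or the more general limit theorem from which Städler and Mukherjee deduce their result.

## Appendix A: Proof of proposition 2

We keep the notation of lemma 1. The idea is to bound the Taylor remainder at the single point $S$, where it is smaller than its worst case over the ball.

On the event $F$ we have $\nabla\Lambda(S)=\int_0^1\{\nabla^2\Lambda(tS)+\mathbf I\}S\,\mathrm dt$, which has norm at most $\delta a$. The eigenvalues of $\nabla^2\Lambda$ are at most $-\frac12$ on the ball, so

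$$0\le\Lambda(\hat u)-\Lambda(S)\le\delta a\|\hat u-S\|-\tfrac14\|\hat u-S\|^2\le(\delta a)^2.$$

This is $o_p(1)$ by inequality (3). Put $g_i(u)=\ell_i(u)-u^{\rm T}\xi_i-\frac12u^{\rm T}H_iu$. Then

$$2\Lambda(S)-\|S\|^2=S^{\rm T}\Big(\sum_iH_i+\mathbf I\Big)S+2\sum_ig_i(S).$$

The first term is $O_p(d^2/\sqrt n)=o_p(1)$, so it remains to bound the second.

Let $S_k=\xi_1+\dots+\xi_k$, with $S_0=0$. Let $E$ be the event that $\|S_k\|\le a$ and $\|\xi_k\|\le1$ for all $k\le n$. The maximal inequality for the submartingale $\|S_k\|^2$, together with Markov's inequality, gives

$$\mathbb P(E^{\rm c})\le d/a^2+n\,\mathbb E\|\xi_1\|^4\to0.$$

Fix $i$. The function $g_i$ and its first two derivatives vanish at 0. By inequality (2), its Hessian is $K_i$-Lipschitz on the ball, so $\|\nabla^2g_i\|\le K_ia$ and $\|\nabla g_i\|\le K_ia^2$ there. Let $v_k$ and $Q_k$ be its gradient and Hessian at $S_{k-1}$ if $\|S_{k-1}\|\le a$, and 0 otherwise.

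On $E$, write $g_i(S)=\sum_k\{g_i(S_k)-g_i(S_{k-1})\}$. Use the gradient bound for the term $k=i$ and Taylor's theorem for the others. Since $\|\xi_k\|\le1$ on $E$, this gives

$$|g_i(S)|\,\mathbf 1_E\le K_ia^2+\Big|\sum_{k\ne i}v_k^{\rm T}\xi_k\Big|+\sum_{k\ne i}\big(\|\xi_k\|\,\|Q_k\xi_k\|+K_i\|\xi_k\|^2\big).\tag{8}$$

For $k\neq i$, the vector $\xi_k$ is independent of $(Z_i,Z_1,\dots,Z_{k-1})$, and these variables determine $v_k$ and $Q_k$. Conditionally on $Z_i$, the terms $v_k^{\rm T}\xi_k$ are therefore centred and uncorrelated, and expression (1) gives

$$\mathbb E\{(v_k^{\rm T}\xi_k)^2|Z_i\}\le\frac{K_i^2a^4}{n},\qquad\mathbb E(\|Q_k\xi_k\|^2|Z_i)\le\frac{K_i^2a^2}{n},\qquad\mathbb E(\|\xi_k\|^2|Z_i)=\frac dn.$$

By the Cauchy–Schwarz inequality, the right-hand side of inequality (8) has conditional mean at most $K_i(2a^2+a\sqrt d+d)\le4K_ia^2$. Summing over $i$, we obtain

$$\mathbb E\Big\{\mathbf 1_E\sum_i|g_i(S)|\Big\}\le4a^2n\,\mathbb E(K_1)\lesssim b_n^2\varepsilon_n\to0.$$

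Hence $\sum_ig_i(S)=o_p(1)$. □
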